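# From Gates to Critical Memory: The $1/n$ Spectrum of Trained ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of SGD to a learning-rate and batch-size schedule is governed by a memory exponent $q_{\mathcal K}$. Linear models inherit this exponent from the data, yet fits to language models give $q_{\mathcal K}\approx1$ across corpora. We prove that ReLU gating forces this value, and that it survives feature learning.

Consider a network of any depth whose first layer has $m$ ReLU units. Suppose the inputs have coordinate scale $i^{-\alpha}$, with $1/2<\alpha<1$, and positive entropy per coordinate. Every ergodic token source of positive entropy provides an example. With high probability over the layer's initialization, **every** nondegenerate checkpoint within feature-learning distance has Gauss–Newton eigenvalues $n^{-1+o(1)}$ for $n\le m^{1-\epsilon}$. The biases and later layers are arbitrary, subject only to order-one bounds. The statement is false for $\alpha>1$.

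The proof uses no formula for the kernel. It rests on a deterministic theorem about arrays that vanish wherever a gate is closed. As a consequence, SGD on the tangent features of such a checkpoint has the memory kernel $(1+T-u)^{-1}$, up to subpolynomial factors, whatever the data exponent.

## 1 Introduction

Schedule-aware scaling laws split the loss into a forcing term, which describes unlearned signal, and a memory term, which accumulates gradient noise. Wang, Liu and Chen (2026) show that the decay exponent $q_{\mathcal K}$ of the memory kernel is set by the small eigenvalues of the feature covariance. For linear features with input variances $i^{-2\alpha}$, it equals $2-1/(2\alpha)$.

Their language-model fits give $q_{\mathcal K}=1.017$, $0.952$ and $0.995$ on three corpora. In the linear model, all three datasets would have to lie at $\alpha\approx1/2$, the boundary between long and integrable memory. We ask whether the network itself can put them there.

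The difficulty is training. Spectral calculations for neural networks usually begin with an explicit kernel at random initialization. After feature learning no such formula is available, and the backpropagated signals depend on all the weights.

Two observations avoid this difficulty. First, the exponent one is extremal. A bounded trace gives $\lambda_n\lesssim1/n$, so a matching lower bound for one block of the Gauss–Newton matrix determines the exponent of the whole matrix. Second, the gradient through a closed ReLU gate is zero at every checkpoint. We show that this pattern of zeros implies the lower bound.

### 1.1 Contributions and findings

The mechanism has two stages:

$$
\text{gates on high-entropy inputs}\ \longrightarrow\ \lambda_n=n^{-1+o(1)}\ \longrightarrow\ q_{\mathcal K}=1 .
$$

- **A deterministic gating theorem.** Under two conditions on the preactivations, every nondegenerate array supported on the open gates satisfies $\lambda_n\ge n^{-1-\epsilon}$ at every large index up to $m^{1-\epsilon}$ (Theorem 1). Its nonzero entries need no smoothness, randomness or common sign.

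- **A universal spectrum for trained networks.** These conditions hold simultaneously over all weights within feature-learning distance of initialization, at finite width and for dependent discrete data. We obtain both the existence of the power law and its exponent (Theorem 4). The result also holds around Gaussian perturbations of prescribed weights.

- **A sharp range.** For $\alpha>1$, biases of bounded mean square can open every gate and restore the data's decay (Proposition 5).

- **One schedule law.** At these checkpoints, the noise response to every joint schedule with bounded steps is given by one functional that does not involve $\alpha$ (Corollary 6).

### 1.2 Related work

**Forcing, memory and schedules.** We use the framework of Paquette et al. (2024), Li et al. (2025) and Wang, Liu and Chen (2026), in which the spectrum is an input. The square-root schedule optimizer appears in Wang, Liu and Chen (2026) and, in fixed-batch form, in Li et al. (2026). A kernel $1/(T-u)$ also appears in convex worst-case bounds (Defazio et al., 2023), which Schaipp et al. (2025) found to track language-model losses. Zipf's law supplies the exponent one from the data side (Kunstner and Bach, 2025).

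**Nonlinear features at initialization.** Polynomial kernels and activations preserve the data exponent (Wortsman and Loureiro, 2025; Paquette, Xiao and Zhu, 2026). The latter paper leaves ReLU open and reports experiments suggesting preservation, which our theorem rules out asymptotically for $1/2<\alpha<1$. On the sphere $S^{d-1}$, ReLU tangent kernels have exponent $d/(d-1)$ (Bietti and Bach, 2021). Stringer et al. (2019) and Bahri et al. (2024) also connect exponents near one with high intrinsic dimension.

**Spectra after training.** Wang et al. (2023) prove invariance of bulk spectra at small learning rates, and Dandi et al. (2024) treat one large gradient step. Nakamuta and Teramae (2026) study how local exponents change during learning. We know of no earlier result that determines the decay exponent uniformly over trained weights and downstream architectures.

**Methods.** Deducing rank bounds from a sign pattern is in the spirit of Forster (2002), and our use of multiplier norms follows Linial and Shraibman (2009). The split into a low-rank part and a part of small operator norm is standard (Frieze and Kannan, 1999). Lemma A.1 adapts the Gaussian-window argument of analytic microlocal analysis (Sjöstrand, 1982). Appendix B uses an analytic family as in Stein (1956), and Appendix D uses the covariance comparison of Jain et al. (2017).

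## 2 Problem setup

### 2.1 Gated arrays

A sample $\omega\sim\mu$ determines an input $x=x(\omega)\in\mathbb R^d$. It may carry further randomness, such as a label. A layer with weight rows $w_l$ and biases $b_l$ has preactivations

$$
z(l,\omega)=\langle w_l,x\rangle+b_l,\qquad l\in[m].
$$

An *array* is a function on $I\times\Omega$, where $I\subseteq[m]$ and $\Omega$ is an event. Each row has mass $1/m$ and the columns carry $\mu$, so the total mass is at most one. Integrals and norms $\|\cdot\|_p$ refer to this measure. Products of arrays are entrywise.

We also view an array $A$ as an integral operator. It has operator norm $\|A\|_{\rm op}$, trace norm $\|A\|_{\rm tr}$, Hilbert–Schmidt norm $\|A\|_2$, and squared singular values $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$.

A real array $A$ is **gated by $z$** if $A=0$ wherever $z<0$.

### 2.2 Checkpoints and their memory

Let $\phi(\omega)$ be the gradient of the network output, in the coordinates in which SGD is run. Define the Gauss–Newton matrix and memory profile by

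$$
H=\mathbb E[\phi\phi^\top],\qquad k(T)=\sum_j\lambda_j(H)^2e^{-2T\lambda_j(H)} .
$$

For cross-entropy one may instead take $\phi=\nabla\log p(y\mid x)$, so that $H$ is the Fisher matrix.

**Definition (bounded checkpoint).** Fix reference weights $W^0$ and $K\ge1$. A triple $(W,b,\phi)$ is *$K$-bounded* if some linear contraction maps $\phi(\omega)$ to $m^{-1/2}(A(l,\omega))_{l\le m}$, where $A$ is gated by $z$, and

$$
\|W-W^0\|_F^2\le Km,\quad \|z\|_2\le K,\quad \|A\|_4\le K,\quad \|A\|_{\rm op}\ge 1/K,\quad \operatorname{tr}H\le K. \tag{1}
$$

The main example is $f=F(\mathrm{ReLU}(Wx+b))$, with an arbitrary downstream network $F$. In the maximal-update scaling (Yang and Hu, 2021), the bias features give

$$
A(l,\omega)=m\,\partial_lF\cdot\mathbf 1\{z(l,\omega)>0\}.
$$

Hidden activations and outgoing-weight gradients are gated as well.

The first bound in (1) lets each neuron move by order one, which is the scale of feature learning. The lower bound on $\|A\|_{\rm op}$ says that the layer has a nonvanishing effect on the output. For a two-layer network $m^{-1}\sum_la_l(z_l)_+$, both bounds on $A$ hold when $|a_l|\asymp1$ and a constant fraction of the gates is open.

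## 3 When do gates force a critical spectrum?

We describe a gate pattern through the arrays $e^{isz}$. They should decorrelate across neurons at high frequency and be compressible at low frequency.

Call $(l_1,\dots,l_p;l'_1,\dots,l'_p)\in I^{2p}$ *balanced* if its two halves agree as multisets. Put

$$
\beta_p(s)=m^{-2p}\sum_{\text{unbalanced}}\left|\int_\Omega\exp\Big(is\sum_{j=1}^p\big[z(l_j,\omega)-z(l'_j,\omega)\big]\Big)d\mu\right| .
$$

Let $\|E\|_{\rm mult}$ be the norm of the map $X\mapsto EX$ in trace norm. By duality, it is also the norm of this map in operator norm. It is submultiplicative. Applying Cauchy–Schwarz to rank-one arrays gives

$$
E(l,\omega)=\langle a_l,a'_\omega\rangle\quad\Longrightarrow\quad\|E\|_{\rm mult}\le\sup_l\|a_l\|\,\sup_\omega\|a'_\omega\|. \tag{2}
$$

**Definition (regular gates).** Let $\gamma>0$ and $s_m=(\log m)^{2/\gamma}$. The array $z$ is *$\gamma$-regular*, with constants $c\in(0,1]$ and $C_p\ge1$, if the following hold for every integer $p\ge1$.

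- **Mixing.** $\displaystyle\int_0^{s_m}e^{cs^\gamma}\beta_p(s)\,ds\le C_p$.

- **Compressibility.** For all $|s|\le s_m$ and $V\ge1$, one can write $e^{isz}=E'+E''$ with

$$
\|E'\|_{\rm mult}\le Ve^{C_p(1+|s|^\gamma)},\qquad \|E''\|_p\le V^{-c}e^{C_p(1+|s|^\gamma)} .
$$

Neither condition involves anything downstream of the layer. Call $A$ *normalized* if $\|A\|_4\le1$ and every row and column has $L^2$ norm at most one.

**Theorem 1 (Gating theorem).** Let $z$ be $\gamma$-regular, and let $A$ be normalized and gated by $z$. Assume one of the following:

(a) $\gamma>1$, $\|z\|_2\le K$ and $\|A\|_{\rm op}\ge1/K$;

(b) $\|Ae^{-z^2/\tau^2}\|_{\rm op}\ge\min\{\tau,1\}^K/K$ for all $\tau\ge(\log m)^{-1/\gamma}$.

For every $\epsilon\in(0,1)$ there is $n_0$, depending only on $\epsilon,K,\gamma$ and the regularity constants, such that

$$
\lambda_n(A)>n^{-1-\epsilon}\qquad\text{for all }\ n_0\le n\le m^{1-\epsilon}.
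$$

Condition (b) asks for some signal close to the gate threshold. Case (a) needs no information about the threshold.

**Why the theorem holds.** A single eigenvalue below $n^{-1-\epsilon}$ splits $A$ into a low-rank part $X$ and a part of very small operator norm. Consider the distribution of $z$ weighted by $X^2$. Compressibility makes it inherit the one-sided support of $A$ at coarse resolution. Mixing makes its Fourier transform nearly vanish on an interval. An uncertainty principle then forces it away from the threshold, which contradicts (a) or (b).

## 4 Trained networks lie on the line $q_{\mathcal K}=1$

### 4.1 Inputs and reference weights

Fix $\alpha>1/2$, and assume $d\ge1+\log^2m$.

**Assumption 1 (Positive entropy per coordinate).** For every $\delta>0$ there are a constant $M$, independent of $d$, and an event $\Omega$ with $\mu(\Omega)\ge1-\delta$, such that for all $\omega\in\Omega$ and $1\le N\le d$,

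$$
\sum_{i\ge N}x_i^2\le MN^{1-2\alpha}, \tag{3}
$$

$$
\mu\Big\{\omega'\in\Omega:\ \sum_{i\le N}(x_i-x'_i)^2\le N^{1-2\alpha}/M\Big\}\le Me^{-N/M}. \tag{4}
$$

**Proposition 2 (Examples).** Assumption 1 holds for the first $d$ coordinates of each of the following.

(i) Independent Gaussian coordinates with variances $i^{-2\alpha}$.

(ii) The weighted one-hot encoding $(j^{-\alpha}e_{X_j})_{j\ge1}$ of any stationary ergodic finite-alphabet source with positive entropy rate.

Example (ii) requires no independence, Markov property or mixing rate.

**Assumption 2 (Reference weights).** We have $W^0=\bar W+\varsigma G$, where $\varsigma\in(0,1]$ is fixed and $G$ has independent standard Gaussian entries. The matrix $\bar W$ and the input law do not depend on $G$. Either $\bar W=0$, or

$$
\sum_{i\le N}\bar w_{li}^2\le KN\ \text{ for all }l,N,
\qquad
\mathbb Ee^{\langle v,x\rangle}\le\exp\Big(K\sum_ii^{-2\alpha}v_i^2\Big)\ \text{ for all }v. \tag{5}
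$$

The first alternative is Gaussian initialization. The second is a perturbation of prescribed weights, which may belong to a hidden layer of an already trained network.

### 4.2 The universal spectrum

**Proposition 3 (Regularity survives training).** Let Assumptions 1 and 2 hold. Fix $\delta>0$, $Q\ge1$ and an event $\Omega$ satisfying (3) and (4). With probability at least $1-\delta$ over $G$, the following holds for all $W$ and $b$. The array $z$ is $(1/\alpha)$-regular on $I\times\Omega$, where

$$
I=\Big\{l:\ \|w_l-w_l^0\|^2\le Q,\ \ \sum_{i\le N}G_{li}^2\le QN\text{ for all }N\le d\Big\}.
$$

The regularity constants depend only on $\alpha,M,K,Q,\varsigma,\delta$.

**Theorem 4 (Critical spectrum of trained networks).** Let $1/2<\alpha<1$, and let Assumptions 1 and 2 hold. Fix $K\ge1$ and $\epsilon,\delta\in(0,1)$. There are $c,C,m_0>0$, independent of $m$ and $d$, with the following property.

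For $m\ge m_0$, with probability at least $1-\delta$ over $G$, **every** $K$-bounded checkpoint satisfies

$$
c\,n^{-1-\epsilon}\le\lambda_n(H)\le K/n,\qquad 1\le n\le m^{1-\epsilon}, \tag{6}
$$

$$
c\,(1+T)^{-1-\epsilon}\le k(T)\le C\,(1+T)^{-1},\qquad 0\le T\le m^{1-\epsilon}. \tag{7}
$$

The checkpoint may be chosen after seeing $G$. The theorem therefore applies to any optimizer, target and training history that respect (1).

On Gaussian data, linear features give memory exponents ranging over $(1,3/2)$ as $\alpha$ ranges over $(1/2,1)$. One gated layer moves all of them to $q_{\mathcal K}=1$.

### 4.3 The restriction on $\alpha$ is necessary

**Proposition 5.** Let $\alpha>1$, $d=m$ and $W^0=G$. Let $x_i=\pm i^{-\alpha}$ with independent fair signs. Then Assumption 1 holds. There are constants $K,C$ such that, with probability tending to one, some two-layer ReLU network is a $K$-bounded checkpoint and has $\lambda_n(H)\le Cn^{-2\alpha}$ for all $n$.

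The network in this example keeps every preactivation away from zero. For $\alpha\ge1$, Proposition 3 and Theorem 1(b) still give the critical lower bound when the gated array has signal near the threshold on $I\times\Omega$.

## 5 How joint schedules act on critical memory

Freeze a checkpoint and train a linear model on $\phi$ by online least-squares SGD, with learning rates $\eta_t$ and batch sizes $B_t$. The labels have independent centered noise of variance $\sigma^2$. The target is arbitrary, provided the risks are finite.

Put $T_t=\sum_{s<t}\eta_s$, and let $r(u)=B_s/\eta_s$ on $[T_s,T_{s+1})$. Write $R_{\sigma,t}$ and $R_{0,t}$ for the noisy and clean risks, and define

$$
\mathcal J(T)=\int_0^T\frac{du}{r(u)\,(1+T-u)} .
$$

**Corollary 6 (Universal schedule response).** In the setting of Theorem 4, with probability at least $1-\delta$, the following holds for every $K$-bounded checkpoint with $\mathbb E[\|\phi\|^2\phi\phi^\top]\preceq KH$. For every deterministic schedule with $0<\eta_s\le1/(2K)$ and $1\le T=T_t\le m^{1-\epsilon}$,

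$$
c\,\sigma^2T^{-\epsilon}\mathcal J(T)\ \le\ R_{\sigma,t}-R_{0,t}\ \le\ C\sigma^2\mathcal J(T). \tag{8}
$$

In particular:

(i) If $r(u)\asymp(1+u)^\vartheta$ with $\vartheta\ge0$, the gap has exponent $\min\{\vartheta,1\}$, up to the factor $T^{\epsilon}$ and a logarithm.

(ii) Among schedules with $D$ samples and intrinsic time $T$, linear decay to zero at fixed batch size, when admissible, minimizes the gap up to a factor $CT^\epsilon$.

## 6 Conclusion and discussion

In a gated network, $q_{\mathcal K}=1$ requires no tuning of the data exponent. A bounded trace gives one inequality, and closed gates give the other. Neither argument depends on how the checkpoint was reached.

The results have the following limits.

- They identify the exponent up to subpolynomial factors. They do not prove regular variation, and the constants are not useful at practical widths.
- They require exact zeros, as in ReLU or squared ReLU. They do not apply literally to GELU, the default activation of nanoGPT.
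- If a layer's input law depends on its own Gaussian weights, Theorem 1 remains available, but we have not verified its hypotheses.
- Corollary 6 concerns the linearization at a checkpoint, rather than subsequent nonlinear training.

The endpoint $\alpha=1$ of Theorem 4 remains open.

## Organization and scope of the appendices

Appendix A proves the deterministic theorem. Appendix B verifies regularity and proves Theorem 4. Appendix C treats the examples and the counterexample, and Appendix D treats schedules.

Besides textbook probability, we use two classical results.

**Two-constants theorem.** Let $F$ be analytic in a strip, continuous on its closure, and bounded by $a$. Suppose $|F|\le a\eta$, with $\eta\le1$, on a boundary interval whose harmonic measure at $\zeta_0$ is $h$. Then $|F(\zeta_0)|\le a\eta^h$.

**Noncommutative Khintchine inequality** (Lust-Piquard, 1986). Let $U_l$ be symmetric matrices, let $\xi_l$ be independent fair signs, and put $Z=\sum_l\xi_lU_l$. For every integer $p\ge1$,

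$$
\mathbb E\operatorname{tr}(ZZ^*)^p\le C(p)\operatorname{tr}\Big(\sum_lU_l^2\Big)^p. \tag{9}
$$

The same bound, with a different $C(p)$, holds when the $\xi_l$ are uniform on the unit circle. To see this, separate real and imaginary parts and condition on their absolute values.

## A Proof of the gating theorem

### A.1 An uncertainty principle for positive measures

Write $\hat\nu(s)=\int e^{isu}\,d\nu(u)$.

**Lemma A.1.** For every $S>0$ there is $h\in(0,1)$ with the following property. Let $\nu$ be a nonnegative measure on $\mathbb R$, and let $\nu'$ be a signed measure on $[0,\infty)$. Suppose both have total variation at most one, and that for some $\ell\ge1$,

$$
\sup_{|s|\le1}|\hat\nu(s)-\hat\nu'(s)|\le e^{-\ell},\qquad \int_S^{S+3}|\hat\nu(s)|\,ds\le e^{-2\ell}.
$$

Then $\nu([-h\ell/2,h\ell/2])\le4e^{-h\ell/2}$.

*Proof.* Put $g(\zeta)=\sqrt{\ell/\pi}\,e^{-\ell\zeta^2}$. On the real line, $g$ is a probability density with $g\le e^\ell$ and $\int_{|s|>1}g\le e^{-\ell}$. Define the entire function

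$$
F_\nu(\zeta)=\int e^{i\zeta u-u^2/(4\ell)}\,d\nu(u)=\int\hat\nu(s)\,g(\zeta-s)\,ds,
$$

and define $F_{\nu'}$ in the same way.

Since $|g(i-s)|=e^\ell g(s)$,

$$
|F_\nu(i)-F_{\nu'}(i)|\le e^\ell\big(e^{-\ell}+2e^{-\ell}\big)=3 .
$$

The support of $\nu'$ gives $|F_{\nu'}(i)|\le1$. Hence $F_\nu(i)\le4$.

Positivity of $\nu$ gives $|F_\nu(s+iy)|\le F_\nu(iy)$. The right side is convex in $y$ and is at most one at $y=0$. Thus $|F_\nu|\le4$ on the whole strip $0\le\operatorname{Im}\zeta\le1$.

For $s\in[S+1,S+2]$, the second hypothesis gives

$$
|F_\nu(s)|\le e^\ell e^{-2\ell}+e^{-\ell}\le4e^{-\ell}.
$$

Let $h$ be the harmonic measure of this interval at $i/2$. The two-constants theorem yields

$$
\int e^{-u/2-u^2/(4\ell)}\,d\nu(u)\le4e^{-h\ell}.
$$

The integrand is at least $e^{-h\ell/2}$ on $|u|\le h\ell/2$. ∎

### A.2 Proof of Theorem 1

Suppose $n\le m^{1-\epsilon}$ and $\lambda_n(A)\le\lambda:=n^{-1-\epsilon}$. We derive a contradiction for large $n$. All constants depend only on the quantities allowed in the theorem.

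**Step 1: split the spectrum.** Let $X$ be the part of the singular value decomposition of $A$ with $\lambda_j(A)>\lambda$, and put $Y=A-X$. Then $X$ has rank less than $n$, and

$$
\|X\|_2,\|Y\|_2\le1,\qquad \|X\|_{\rm tr}\le\sqrt n,\qquad \|Y\|_{\rm op}\le\sqrt\lambda .
$$

Let the vector $u_l$ list the values at $l$ of the retained left singular functions. Put $v(\omega)=m^{-1}\sum_lu_lA(l,\omega)$. Then

$$
X(l,\omega)=\langle u_l,v(\omega)\rangle,\qquad \frac1m\sum_lu_lu_l^\top=\mathrm{Id},\qquad \|u_l\|^2\le\frac1\lambda,\qquad \|v(\omega)\|\le1. \tag{10}
$$

The bound on $u_l$ holds because $\lambda\|u_l\|^2$ is at most the squared $L^2$ norm of row $l$. The bound on $v$ is Bessel's inequality for a column. In particular, $\|X\|_\infty\le\lambda^{-1/2}\le n$.

**Step 2: low frequencies.** Take $p=\lceil16/(c\epsilon)\rceil$, and define $p'$ by $1/p'=1/2-1/p$. Interpolation between $L^2$ and $L^\infty$ gives $\|X\|_{p'}\le n^{2/p}$. Since $p'\le4$, we obtain $\|Y\|_{p'}\le2n^{2/p}$.

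Apply compressibility with $V=n^{\epsilon/4}$, and write $\Lambda=e^{C_p(1+|s|^\gamma)}$. Then

$$
\|YE'\|_{\rm op}\le\Lambda n^{-1/2-\epsilon/4},\qquad
\|YE''\|_2\le\|Y\|_{p'}\|E''\|_p\le2\Lambda n^{-c\epsilon/8}.
$$

Pair the first term with $\|X\|_{\rm tr}$ and the second with $\|X\|_2$. This bounds $|\int XYe^{isz}|$ by $3\Lambda n^{-c\epsilon/8}$. The same quantity bounds $\|Ye^{isz}\|_{\rm op}$.

Define $s_0$ by $C_ps_0^\gamma=(c\epsilon/32)\log n$. For large $n$ and all $|s|\le s_0$,

$$
\Big|\int XYe^{isz}\Big|\le n^{-c\epsilon/16},\qquad \|Ye^{isz}\|_{\rm op}\le n^{-c\epsilon/16}. \tag{11}
$$

**Step 3: high frequencies.** Take $a=\lceil2/\epsilon^2\rceil$, and put

$$
Z_s(\omega)=\frac1m\sum_le^{isz(l,\omega)}u_lu_l^\top .
$$

By (10), $\int X^2e^{isz}=\int_\Omega v^\top Z_sv\,d\mu$. Therefore

$$
\Big|\int X^2e^{isz}\Big|^{2a}\le\int_\Omega\operatorname{tr}(Z_sZ_s^*)^a\,d\mu .
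$$

Expand the trace over $2a$-tuples.

The balanced tuples sum to $\mu(\Omega)$ times the moment obtained by replacing the phases with independent uniform phases. By (9) and (10), their contribution is at most

$$
C\operatorname{tr}\Big(m^{-2}\sum_l\|u_l\|^2u_lu_l^\top\Big)^a\le Cn(\lambda m)^{-a}\le C/n .
$$

Here we used $\lambda m\ge n^{1/(1-\epsilon)-1-\epsilon}\ge n^{\epsilon^2}$.

The unbalanced tuples contribute at most $\lambda^{-2a}\beta_a(s)\le n^{4a}\beta_a(s)$.

Define $s_1$ by $cs_1^\gamma=(4a+1)\log n$. The ratio $S=s_1/s_0$ does not depend on $n$ or $m$. For large $n$ we have $s_0\ge1$ and $s_1+3s_0\le s_m$. Mixing gives

$$
\int_{s_1}^{s_1+3s_0}\beta_a(s)\,ds\le C_an^{-4a-1}.
$$

By Hölder's inequality,

$$
\int_S^{S+3}\Big|\int X^2e^{its_0z}\Big|\,dt\le Cn^{-1/(2a)}. \tag{12}
$$

**Step 4: use the gate.** Let $\nu$ and $\nu'$ be the images, under the map $s_0z$, of the measures with densities $X^2$ and $XA$. Both have total variation at most one. The first is nonnegative. The second is supported on $[0,\infty)$ because $A$ is gated.

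Put $\theta=\min\{c\epsilon/16,\,1/(5a)\}$ and $\ell=\theta\log n$. By (11) and (12), Lemma A.1 applies for large $n$. It gives

$$
\|X\mathbf 1\{|z|\le L\}\|_2\le2n^{-h\theta/4},\qquad
L=\frac{h\theta\log n}{2s_0}\asymp(\log n)^{1-1/\gamma}. \tag{13}
$$

**Step 5: case (a).** Now $L\to\infty$. For large $n$, $X$ contains the top singular component of $A$. Hence

$$
K^{-2}\le\|X\|_2^2=\int XA\le\|X\mathbf 1\{|z|\le L\}\|_2+\|A\mathbf 1\{|z|>L\}\|_2 .
$$

The first term tends to zero by (13). By the Hölder and Chebyshev inequalities, the second is at most $\|A\|_4(K/L)^{1/2}$, which also tends to zero. This is a contradiction.

**Step 6: case (b).** Put $\tau=L/\sqrt{\log n}$ and $\chi=e^{-z^2/\tau^2}$. For large $n$, $\tau\ge(\log m)^{-1/\gamma}$. By (13),

$$
\|X\chi\|_2\le2n^{-h\theta/4}+n^{-1}.
$$

Also $\chi=\mathbb E_se^{isz}$ with $s\sim N(0,2/\tau^2)$, and

$$
\mathbb P(|s|>s_0)\le e^{-s_0^2\tau^2/4}=n^{-h^2\theta^2/16}.
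$$

Use (11) for $|s|\le s_0$, and $\|Y\|_2\le1$ otherwise. This gives

$$
\|Y\chi\|_{\rm op}\le n^{-c\epsilon/16}+n^{-h^2\theta^2/16}.
$$

Thus $\|A\chi\|_{\rm op}$ is at most a negative power of $n$. Hypothesis (b) bounds it below by a negative power of $\log n$, which is a contradiction. ∎

## B Regularity and the spectrum of trained networks

In B.1–B.3, constants may depend on the parameters listed in Proposition 3.

### B.1 A covering of the inputs

**Lemma B.1.** For $1\le N\le d$, the event $\Omega$ can be partitioned into at most $e^{CN}$ cells. On each cell, $\|x-x_*\|\le CN^{1/2-\alpha}$ for some center $x_*$.

*Proof.* Summing (3) over dyadic blocks gives $\sum_{i\le N}i^{2\alpha}x_i^2\le C'N$. The first $N$ coordinates therefore lie in an ellipsoid with semi-axes $\sqrt{C'N}\,i^{-\alpha}$.

Take balls whose radius is the smallest semi-axis. By volume comparison, at most $3^N(N^N/N!)^\alpha\le(3e^\alpha)^N$ of them cover the ellipsoid. The remaining coordinates are controlled by (3). ∎

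### B.2 Mixing

Fix $1\le s\le s_m$. Apply (4) with $N=\lceil s^{1/\alpha}\rceil\le d$. Since $s^2N^{1-2\alpha}\ge4^{-\alpha}N$, there is $c>0$ such that

$$
J(s):=\iint_{\Omega^2}e^{-\varsigma^2s^2\|x-x'\|^2/2}\,d\mu\,d\mu\le Ce^{-6cs^{1/\alpha}} .
$$

For an unbalanced tuple in $[m]^{2p}$, put $g=\sum_j(w^0_{l_j}-w^0_{l'_j})$. This vector is Gaussian, with covariance a multiple of the identity that is at least $\varsigma^2\mathrm{Id}$.

If the tuple lies in $I^{2p}$, the corresponding sum of trained weights is $g+u$ with $\|u\|\le2p\sqrt Q$. The biases contribute only a constant phase. The tuple's term in $\beta_p(s)$ is therefore at most

$$
\Phi(g)=\sup_{\|u\|\le2p\sqrt Q}\Big|\int_\Omega e^{is\langle g+u,x\rangle}\,d\mu\Big| ,
$$

which does not depend on $W$ or $b$.

Apply Lemma B.1 at the coarser level $N'=\lceil s^{2/(2\alpha+1)}\rceil$. The cell radius $\rho$ satisfies $s\rho\le CN'$. Expanding $e^{is\langle u,x-x_*\rangle}$ on each cell gives

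$$
\Phi(g)\le\sum_{\text{cells}}\sum_{j\ge0}\frac{(2p\sqrt Q\,s)^j}{j!}\Big\|\int_{\text{cell}}(x-x_*)^{\otimes j}e^{is\langle g,x\rangle}\,d\mu\Big\| .
$$

The expected square of the last norm is

$$
\iint_{\text{cell}^2}\langle x-x_*,x'-x_*\rangle^j\,\mathbb Ee^{is\langle g,x-x'\rangle}\,d\mu\,d\mu\le\rho^{2j}J(s).
$$

Because $2/(2\alpha+1)<1/\alpha$, it follows that

$$
\mathbb E\Phi(g)\le e^{CpN'}\sqrt{J(s)}\le C(p)\,e^{-2cs^{1/\alpha}} .
$$

Let $\bar\beta_p(s)$ be $m^{-2p}$ times the sum of $\Phi(g)$ over all unbalanced tuples in $[m]^{2p}$. It is at most one and dominates $\beta_p(s)$ for all $W,b$. Moreover,

$$
\mathbb E\int_0^{s_m}e^{cs^{1/\alpha}}\bar\beta_p(s)\,ds\le C'(p).
$$

Apply Markov's inequality with failure probability $\delta2^{-p-1}$ for each $p$. This proves mixing with probability at least $1-\delta/2$.

### B.3 Compressibility

Fix an integer $1\le N\le d$ and $|s|\le N^\alpha$. Put $\kappa=(2\alpha-1)/4$. On the strip $-1\le\operatorname{Re}\zeta\le\kappa$, define

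$$
z_\zeta(l,\omega)=b_l+\sum_{i\le N}w_{li}x_i+\sum_{i>N}(i/N)^\zeta w_{li}x_i .
$$

For each $(l,\omega)$, the function $V^{-\zeta}e^{isz_\zeta}$ is bounded and analytic on the strip. It equals $e^{isz}$ at $\zeta=0$. Let $\pi$ be harmonic measure at zero. Then $e^{isz}=E'+E''$, where

$$
E'=\int_{\operatorname{Re}\zeta=-1}V^{-\zeta}e^{isz_\zeta}\,d\pi,\qquad
E''=\int_{\operatorname{Re}\zeta=\kappa}V^{-\zeta}e^{isz_\zeta}\,d\pi .
$$

**The left boundary.** For $l\in I$, we have $\sum_{i\le j}w_{li}^2\le Cj$ for every $j$. Dyadic summation gives

$$
\sum_{i>N}(N/i)^2w_{li}^2\le CN.
$$

By (2) and (3), $s$ times the last sum in $z_\zeta$ has multiplier norm at most

$$
CN^\alpha N^{1/2}N^{1/2-\alpha}=CN.
$$

The corresponding exponential has multiplier norm at most $e^{CN}$.

For the first $N$ coordinates, use Lemma B.1. On each cell, their exponential is a phase depending only on $l$, multiplied by

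$$
\exp\Big(is\sum_{j\le N}w_{lj}(x-x_*)_j\Big).
$$

By (2), this also has multiplier norm at most $e^{CN}$. Sum over the $e^{CN}$ cells and multiply the two bounds. The bias is again a row phase. We obtain $\|E'\|_{\rm mult}\le Ve^{CN}$.

**The right boundary.** Let $y_\zeta$ have coordinates $\operatorname{Im}[(i/N)^\zeta]\,x_i$ for $i>N$, and zero otherwise. Since $2\kappa<2\alpha-1$, dyadic summation of (3) gives $N^\alpha\|y_\zeta\|\le C\sqrt N$ on $\Omega$. For $l\in I$, it follows that

$$
|e^{isz_\zeta}|\le e^{C\sqrt N}\exp\big(N^\alpha|\langle w^0_l,y_\zeta\rangle|\big).
$$

The last factor does not depend on $s$, $W$ or $b$. We claim that for every $l\in[m]$,

$$
\mathbb E_G\int_\Omega\exp\big(pN^\alpha|\langle w^0_l,y_\zeta\rangle|\big)\,d\mu\le4e^{Cp^2N}. \tag{14}
$$

For fixed $\omega\in\Omega$, the Gaussian part contributes at most $2e^{Cp^2N}$. If $\bar W\ne0$, the remaining integral has the same bound by (5), because

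$$
N^{2\alpha}\sum_{i>N}i^{-2\alpha}(i/N)^{2\kappa}\bar w_{li}^2\le CN .
$$

This proves (14).

Now put

$$
\Xi_{N,p}=\int_{\operatorname{Re}\zeta=\kappa}\big\|\exp\big(N^\alpha|\langle w^0_l,y_\zeta\rangle|\big)\big\|_p\,d\pi,
$$

with the norm taken over $[m]\times\Omega$. By (14) and Jensen's inequality, $\mathbb E\,\Xi_{N,p}\le4e^{CpN}$.

Apply Markov's inequality with failure probabilities $\delta2^{-N-p-1}$. With probability at least $1-\delta/2$, we have $\Xi_{N,p}\le e^{C'pN}$ for all $N,p$. On this event,

$$
\|E''\|_p\le V^{-\kappa}e^{C''pN}.
$$

Finally, take $N=\max\{1,\lceil|s|^{1/\alpha}\rceil\}$, and decrease $c$ so that $c\le\min\{\kappa,1\}$. Together with B.2, this proves Proposition 3. ∎

### B.4 Proof of Theorem 4

Choose $\delta'\in(0,1)$ with $K(5\delta')^{1/4}\le1/(2K)$. Take $\Omega$ from Assumption 1 with $\mu(\Omega)\ge1-\delta'$, and put

$$
Q=\max\{K^2/\delta',\ 2/(\delta\delta')\}.
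$$

By the maximal ergodic inequality, a row of $G$ violates the second condition defining $I$ with probability at most $1/Q$. With probability at least $1-\delta/2$, at most a fraction $\delta'$ of the rows do so. Intersect this event with the event of Proposition 3, taken with failure probability $\delta/2$.

Fix any $K$-bounded checkpoint. Set $A$ to zero on the following five sets:

1. the columns outside $\Omega$;
2. the atypical rows just described;
3. the rows with $\|w_l-w_l^0\|^2>Q$;
4. the rows whose squared $L^2$ norm exceeds $Q$;
5. the columns whose squared $L^2$ norm exceeds $Q$.

Each set has measure at most $\delta'$. For the last three, this follows from (1) and Markov's inequality. By Hölder's inequality, the change in $A$ has $L^2$ norm at most $1/(2K)$.

Divide the result by $\sqrt Q$, and call it $\tilde A$. This is a normalized gated array on $I\times\Omega$, with $\|\tilde A\|_{\rm op}\ge1/(2K\sqrt Q)$. Since $\gamma=1/\alpha>1$, Theorem 1(a) applies.

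Contractions and deletions of rows or columns cannot increase singular values. Hence

$$
\lambda_n(H)\ge\lambda_n(A)\ge Q\lambda_n(\tilde A)>n^{-1-\epsilon},\qquad n_0\le n\le m^{1-\epsilon}.
$$

Monotonicity covers $n<n_0$. The upper bound in (6) follows from $n\lambda_n(H)\le\operatorname{tr}H$.

For the upper bound in (7), use $k(T)\le\min\{K^2,\,K/(2eT)\}$.

For the lower bound, put $n=\lceil K(1+T)\rceil$. Apply (6) with $\epsilon/2$, which holds on the same event. For large $m$ we have $2n\le m^{1-\epsilon/2}$. Every index $j\in[n,2n]$ satisfies $T\lambda_j(H)\le1$, so

$$
k(T)\ge e^{-2}\,n\,\lambda_{2n}(H)^2\ge c\,(1+T)^{-1-\epsilon}.\qquad∎
$$

## C Examples and the counterexample

### C.1 Proof of Proposition 2

**Gaussian inputs.** Write $x_i=i^{-\alpha}\xi_i$. By the strong law, $\sup_NN^{-1}\sum_{i\le N}\xi_i^2$ is bounded by a constant on an event of probability at least $1-\delta$. Dyadic summation gives (3).

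The event in (4) places $(\xi'_i)_{i\le N}$ in a ball of radius $\sqrt{N/M}$. Multiplying the volume of this ball by the maximal Gaussian density bounds its probability by $(e/M)^{N/2}$. This suffices for large $M$.

**Token sources.** Let the alphabet have size $v$, and let the entropy rate be $h_0>0$. Condition (3) holds deterministically.

The Shannon–McMillan–Breiman theorem states that $-P^{-1}\log\mathbb P(X_1,\dots,X_P)\to h_0$ almost surely. By Egorov's theorem, there is an event $\Omega$ of probability at least $1-\delta$ on which every prefix of length $P\ge P_0$ has probability at most $e^{-h_0P/2}$.

Take $P=\lfloor N/v\rfloor\ge P_0$. Each mismatch among the first $P$ tokens adds at least $2N^{-2\alpha}$ to the squared distance. The event in (4) therefore permits at most $N/(2M)\le vP/M$ mismatches.

For large $M$, at most $e^{h_0P/4}$ prefixes meet this requirement. Their total mass within $\Omega$ is at most $e^{-h_0P/4}\le e^{-h_0N/(8v)}$. Increasing $M$ gives (4), including for the finitely many smaller $N$. ∎

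### C.2 Proof of Proposition 5

Condition (3) is immediate. Condition (4) follows from Hoeffding's inequality for the number of sign mismatches.

Take $W=G$, output weights $a_l=1$, and

$$
b_l=1+\sum_ii^{-\alpha}|G_{li}| .
$$

Then $1\le z(l,\omega)\le2b_l$ for every input, so all gates are open.

Since $\alpha>1$, the $b_l$ have uniformly bounded fourth moments. With probability tending to one,

$$
\frac1m\sum_lb_l^2\le C,\qquad \max_i\frac1m\sum_lG_{li}^2\le2.
$$

The mean-field tangent features of $m^{-1}\sum_la_l(z_l)_+$ are $\phi=m^{-1/2}(z_l,1,x)_{l\le m}$. The bias array is $A\equiv1$, so (1) holds for a constant $K$.

These features are affine in $x$. Write $\phi=\phi_0+\sum_ix_i\phi_i$, where $\|\phi_i\|^2\le3$ for $i\ge1$. Then

$$
\sum_{j>n+1}\lambda_j(H)\le3\sum_{i>n}i^{-2\alpha}.
$$

Monotonicity of the eigenvalues gives $\lambda_n(H)\le Cn^{-2\alpha}$. ∎

## D Proof of the schedule law

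Run noisy and clean SGD on the same inputs. Their difference has mean zero conditional on the inputs. If $\Sigma_t$ is its second-moment matrix, then

$$
R_{\sigma,t}-R_{0,t}=\operatorname{tr}(H\Sigma_t).
$$

We have $\Sigma_0=0$ and

$$
\Sigma_{t+1}=(\mathrm{Id}-\eta_tH)\Sigma_t(\mathrm{Id}-\eta_tH)+\frac{\eta_t^2}{B_t}\big(\sigma^2H+\mathcal S_t\big),
$$

where

$$
\mathcal S_t=\mathbb E\big[(\phi\phi^\top-H)\Sigma_t(\phi\phi^\top-H)\big]\succeq0 .
$$

We claim that $\Sigma_t\preceq(\sigma^2/K)\,\mathrm{Id}$. If this holds at time $t$, the fourth-moment assumption gives $\mathcal S_t\preceq\sigma^2H$. Since $\|H\|\le K$ and $\eta_t\le1/(2K)$,

$$
\Sigma_{t+1}\preceq\frac{\sigma^2}{K}(\mathrm{Id}-\eta_tH)+2\eta_t^2\sigma^2H\preceq\frac{\sigma^2}{K}\,\mathrm{Id}.
$$

The claim follows by induction.

The gap therefore lies between one and two times

$$
\sigma^2\sum_{s<t}\frac{\eta_s^2}{B_s}\sum_j\lambda_j(H)^2\prod_{u=s+1}^{t-1}\big(1-\eta_u\lambda_j(H)\big)^2 .
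$$

For $0\le a\le1/2$, we have $e^{-4a}\le(1-a)^2\le e^{-2a}$. Thus the inner sum lies between $k(2v)$ and $k(v)$, where $v=T_t-T_{s+1}$.

Apply (7) with $\epsilon/2$. Each step has length at most $1/2$, so the resulting sums are comparable to the integral $\mathcal J(T)$, with a loss of at most $CT^\epsilon$ in the lower bound. This proves (8).

For (i), split $\mathcal J(T)$ at $T/2$. The result is $T^{-\min\{\vartheta,1\}}$, up to constants and a factor $\log(1+T)$.

For (ii), note that $\int_0^Tr(u)\,du=D$. Cauchy–Schwarz gives, for every schedule,

$$
\mathcal J(T)\ge\frac{(2\sqrt{1+T}-2)^2}{D}\ge\frac{cT}{D}.
$$

For linear decay $\eta_s=\eta_0(1-s/t)$ with batch size $B$, we have $T_t-T_s\ge\eta_0(t-s)^2/(2t)$ and $D=Bt$. Therefore

$$
\mathcal J(T)\le\sum_{s<t}\frac{\eta_s^2}{B\,(T_t-T_s)}\le\frac{2\eta_0}{B}\le\frac{4T}{D}.
$$

Combining these two estimates with (8) proves (ii). ∎
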